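# On the Sample Complexity of Validation Analysis in Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the worst-case sample size needed to decide whether a candidate point of a stochastic program is nearly stationary, as measured by Polak's optimality function. The program may be nonconvex and have expected value constraints, and no constraint qualification is imposed. We assume sub-Gaussian noise at the candidate point and a tolerance that is small relative to the squared bound on the gradients. The result is sharp simultaneously in the dimension, the numbers of deterministic and random constraints, the noise levels, the gradient bound, the tolerance, and the confidence level. For example, with $n$ variables, $q$ deterministic constraints, directional gradient noise $\sigma$, no gradient bound, and fixed confidence, tolerance $\epsilon$ requires a sample of order $\sigma^2(\sqrt n+\min\{n,q\})/\epsilon$. The bound is attained by finding an approximate stationary point of an indefinite quadratic program. The lower bound encodes a recursive secret-sharing scheme in linearly many constraints. It also shows that, for some stochastic linear programs with at most $3n$ inequalities, no estimator of the optimal value improves on the worst-case error of sample average approximation by more than a constant factor.

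**Keywords:** Stochastic programming; validation analysis; optimality functions; Fritz-John conditions; sample complexity.

## 1 Introduction

A solution computed from simulated or observed data is of limited use until its quality has been checked. We study the cost of this check for the problem

$$P:\quad \min_{x\in\mathbb R^n}\{f^0(x)\mid f^j(x)\le 0,\ j=1,\dots,q\},\qquad f^j(x)=E[F^j(x,\omega)],$$

where the functions may be nonconvex and the distribution of $\omega$ is accessible only through sampling.

For convex problems, the usual approach is to estimate the optimality gap; see [20, 2], the finite-sample bounds in [13], and the resampling methods in [8]. Such estimates are biased, and bias reduction has been pursued, for example, in [23]. A second approach is to test the Karush-Kuhn-Tucker conditions [14, 27, 4]. Related asymptotic tests for linear programs with estimated coefficients are developed in [6].

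Royset [25] proposed to base validation on the optimality function $\theta$ of Polak [24]. This function is nonpositive, and it vanishes at a feasible point exactly when the Fritz-John (FJ) conditions hold, so it needs no constraint qualification. He derived the limit law of the sample average estimator $\theta_N(x)$ and constructed asymptotic confidence intervals. His experiments show that tight intervals near a stationary point require large samples.

Two sources of this cost are visible. At a stationary point of an unconstrained problem with $\mathcal N(0,\sigma^2I)$ gradient noise, $E\theta_N(x)=-n\sigma^2/(2N)$. Certifying $\theta(x)\ge-\epsilon$ from the size of $\theta_N(x)$ therefore takes a sample of order $n\sigma^2/\epsilon$, which is enough to estimate the entire gradient. In addition, one of the intervals in [25] uses a number of replications that is exponential in the number of random constraints. We ask how much of the cost belongs to these procedures and how much belongs to validation itself.

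The closest results concern tests of a Gaussian mean. Testing whether the mean vanishes takes a sample proportional to $\sqrt n$ [15, 1]. For testing membership in a known convex set, Blanchard, Carpentier, and Gutzeit [5] show that a sample proportional to $n$ always suffices and that the orthant needs order $n/\log^3n$; see also [16, 17]. They also review upper bounds that add the cost of detection to the cost of estimation over the null set. For known constraint gradients, these results indicate the rate $\sqrt n+\min\{n,q\}$ up to logarithms. They do not cover constraints that must themselves be estimated. They also leave open whether validation with $q=O(n)$ is always cheaper in order than estimation. This is a real possibility, since polynomial approximation does give logarithmic savings for separable nonsmooth functionals [18, 7].

The paper makes three contributions.

1. Under sub-Gaussian noise and for small tolerances, we find the worst-case sample complexity of validation up to absolute constants (Theorem 1).
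2. We construct an estimator of $\theta(x)$ that attains it and gives finite-sample confidence intervals, with no assumption of linear independence, strict complementarity, or unique multipliers (Theorem 2).
3. We show that $n$ linear constraints can make validation as expensive as solving a strongly convex quadratic program. We also show that the worst-case error of the sample average optimal value of a linear program with at most $3n$ inequalities cannot, in general, be improved in order (Corollaries 2 and 3).

Section 2 states the main result. Section 3 analyzes the estimator. Section 4 proves the lower bounds, with the main construction deferred to the Appendix. Section 5 treats optimality gaps and optimal values.

## 2 Optimality Function and Main Result

We fix a candidate point $x$, chosen independently of the validation sample. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. A random vector $Z$ is *$s$-sub-Gaussian* if $E\exp\langle u,Z\rangle\le\exp(s^2\|u\|^2/2)$ for all $u$.

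**Assumption 1.** *For given integers $n,q\ge1$ and $0\le p\le q$, and given $\sigma>0$, $\tau\ge0$, and $G\in(0,\infty]$, the following hold.*

*(i) For $j=0,\dots,q$, the function $f^j$ and almost every $F^j(\cdot,\omega)$ are differentiable at $x$, and $a_j:=\nabla f^j(x)=E[\nabla_xF^j(x,\omega)]$ satisfies $\|a_j\|\le G$.*

*(ii) For $j>p$, $F^j$ does not depend on $\omega$.*

*(iii) For $0\le j\le p$, $\nabla_xF^j(x,\omega)-a_j$ is $\sigma$-sub-Gaussian. For $1\le j\le p$, $F^j(x,\omega)-f^j(x)$ is $\tau$-sub-Gaussian. If $p=0$, we set $\tau=0$.*

Thus $p$ is the number of random constraints. The noise in different functions may be arbitrarily dependent, as it is under common random numbers.

Let $A$ be the matrix with columns $a_0,\dots,a_q$, and let $\Sigma$ be the unit simplex in $\mathbb R^{q+1}$. Put

$$r^0=\max\{0,f^1(x),\dots,f^q(x)\},\qquad r^j=r^0-f^j(x),\quad j=1,\dots,q.$$

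We use the dual form of the optimality function ([24], Theorem 2.2.8; [25], Equation (5)):

$$\theta(x)=-\min_{\mu\in\Sigma}Q(\mu),\qquad Q(\mu)=\langle r,\mu\rangle+\tfrac12\|A\mu\|^2. \tag{1}$$

A *procedure with sample size $N$* observes the entire functions $F^j(\cdot,\omega_l)$, $j=0,\dots,q$, for $N$ independent draws $\omega_l$. It then accepts or rejects $x$. It may be randomized and may use unlimited computation.

**Definition 1.** *A procedure is $(\epsilon,\beta)$-valid if, for every problem satisfying Assumption 1, it accepts with probability at least $1-\beta$ when $\theta(x)\ge-\epsilon/2$, and with probability at most $\beta$ when $\theta(x)<-\epsilon$. The smallest sample size of such a procedure is denoted by $N^*$.*

Define

$$L=\log\frac{p+1}{\beta},\qquad D=\min\Big\{n,\ q,\ \frac{G^2}{\epsilon}\log\Big(2+\frac{q\epsilon}{G^2}\Big)\Big\},$$

with $D=\min\{n,q\}$ if $G=\infty$, and let

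$$\bar N=\frac{\tau^2L}{\epsilon^2}+\frac{\sigma^2}{\epsilon}\Big(\sqrt{nL}+L+D\Big). \tag{2}$$

**Theorem 1.** *For all values of the parameters in Assumption 1, all $\beta\in(0,1/4]$, and all finite $\epsilon$ with $0<\epsilon\le2^{-14}G^2$,*

$$c\bar N\le N^*\le C(1+\bar N).$$

*The lower bound remains true if $P$ is restricted to strongly convex quadratic programs with Gaussian data, $x$ is feasible, and acceptance is required only when $x$ is the global minimizer.*

At fixed confidence, the first $\sqrt n$ deterministic constraints do not change the order of the cost. Each further constraint costs order $\sigma^2/\epsilon$ until $q$ reaches $\min\{n,G^2/\epsilon\}$. After that the cost grows at most logarithmically in $q$. Making $p$ of the constraints random introduces the first term of (2) and otherwise enters only through $\log(p+1)$. The quantity $D$ is the effective dimension that also governs convex aggregation [28, 3].

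The upper bound is Corollary 1 below. The lower bound follows from Propositions 1 and 3.

## 3 Estimator of Optimality Function

We draw two independent samples, each of size $N$. Let $\hat A$ and $\tilde A$ be the resulting sample average estimators of $A$. Let $\hat r$ be defined as $r$, with the constraint values replaced by their averages over the first sample. Set

$$H=\tfrac12(\hat A^\top\tilde A+\tilde A^\top\hat A),\qquad \hat Q(\mu)=\langle\hat r,\mu\rangle+\tfrac12\mu^\top H\mu .$$

The matrix $H$ is unbiased for $A^\top A$ but may be indefinite. As in regression with noisy covariates [19], global minimization turns out to be unnecessary. We use conditional gradient steps [12].

**Algorithm 1**

**Step 0.** Let $\mu$ be a vertex of $\Sigma$ with $\langle\hat r,\mu\rangle=0$. One exists by the definition of $\hat r$.

**Step 1.** Compute $g=\hat r+H\mu$ and an index $j$ minimizing $g^j$. If $\langle g,\mu\rangle-g^j\le\epsilon/16$, go to Step 3.

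**Step 2.** Replace $\mu$ by a minimizer of $\hat Q$ on the segment from $\mu$ to the $j$-th vertex, and go to Step 1.

**Step 3.** Return $\hat\mu=\mu$ and $\hat\theta=-\hat Q(\hat\mu)$. Accept if and only if $\hat\theta\ge-3\epsilon/4$.

Let $M$ be the largest absolute entry of $H$. Initially $\hat Q\le M/2$, and $\hat Q\ge-M/2$ on $\Sigma$. If the gap in Step 1 is $\Delta$, a step of length $t\in[0,1]$ changes $\hat Q$ by at most $-t\Delta+2Mt^2$. Step 2 therefore decreases $\hat Q$ by at least $\min\{\Delta/2,\Delta^2/(8M)\}$. Hence the algorithm stops after $O(1+M^2/\epsilon^2)$ iterations. Once $H$ is formed, each iteration takes $O(q)$ operations.

We use two standard facts about an $s$-sub-Gaussian vector $Z$. For a fixed vector $u$, and a fixed orthogonal projection $\Pi$ of rank at most $d$, each of the inequalities

$$|\langle u,Z\rangle|\le s\|u\|\sqrt{2t},\qquad \|\Pi Z\|\le Cs\sqrt{d+t} \tag{3}$$

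holds with probability at least $1-2e^{-t}$. The first is the Chernoff bound. The second follows from it by a union bound over a $1/2$-net of the sphere with at most $5^d$ points.

The next lemma is a version of Maurey's sampling argument, in the localized form used by Bellec [3].

**Lemma 1.** *Suppose that $\|a_j\|\le G$ for all $j$, $0<\epsilon\le G^2$, $u^*\in A\Sigma$ is fixed, and $Z$ is $s$-sub-Gaussian. With probability at least $1-2e^{-t}$,*

$$|\langle u-u^*,Z\rangle|\le Cs\sqrt{D+t}\,\big(\|u-u^*\|+\sqrt\epsilon\big)\quad\text{for all }u\in A\Sigma .$$

**Proof:** The vectors $u-u^*$ lie in a subspace of dimension at most $\min\{n,q\}$. If $D=\min\{n,q\}$, the claim follows from (3).

Otherwise, let $k=\lceil G^2/\epsilon\rceil$, and let $T$ be the set of averages of $k$ columns of $A$, with repetitions allowed. Then

$$\log|T|\le\log\binom{q+k}{k}\le k\log\big(e(1+q/k)\big)\le CD.$$

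With the stated probability, (3) gives $|\langle v-u^*,Z\rangle|\le Cs\sqrt{D+t}\,\|v-u^*\|$ for all $v\in T$. Fix such a $Z$ and let $u=A\mu$. Let $v$ be the average of $k$ columns drawn independently with probabilities $\mu^j$. Then $Ev=u$ and $E\|v-u^*\|^2\le\|u-u^*\|^2+G^2/k$. Taking the expectation over $v$ proves the claim. □

**Theorem 2.** *Suppose that Assumption 1 holds, $0<\epsilon\le G^2$, and $\beta\in(0,1/4]$. With probability at least $1-\beta$, both $|\hat\theta-\theta(x)|$ and $Q(\hat\mu)-\min_\Sigma Q$ are at most*

$$\frac\epsilon8+C\left(\tau\sqrt{\frac LN}+\sigma\sqrt{\frac{L|\theta(x)|}{N}}+\frac{\sigma^2(\sqrt{nL}+L+D)}{N}\right). \tag{4}$$

**Proof:** Fix a minimizer $\mu^*$ in (1) and let $u^*=A\mu^*$. Since $r\ge0$, we have $\|u^*\|^2\le2|\theta(x)|$. Let $e_j$ and $\tilde e_j$ be the columns of $\hat A-A$ and $\tilde A-A$, and let $\bar e_j=(e_j+\tilde e_j)/2$. These vectors vanish for $j>p$ and are $s$-sub-Gaussian with $s=\sigma/\sqrt N$.

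We apply (3) and Lemma 1 with $t=\log(10(p+1)^2/\beta)\le4L$. A union bound over at most $5(p+1)^2$ events shows that, with probability at least $1-\beta$, for all $j,k$ and all $u\in A\Sigma$,

$$\begin{aligned}
|\hat r^j-r^j|&\le C\tau\sqrt{L/N},\\
|\langle e_j,\tilde e_k\rangle|&\le Cs^2\sqrt{L(n+L)},\\
|\langle u^*,\bar e_j\rangle|&\le Cs\sqrt{L|\theta(x)|},\\
|\langle u-u^*,\bar e_j\rangle|&\le\rho\,(\|u-u^*\|+\sqrt\epsilon),
\end{aligned} \tag{5}$$

where $\rho=Cs\sqrt{D+L}$. For the second line, we first bound $\|\tilde e_k\|$ and then apply (3) to $e_j$ conditionally on the second sample. We work on this event from now on.

For $\mu,\nu\in\Sigma$,

$$\mu^\top H\nu-\langle A\mu,A\nu\rangle=\sum_j\nu^j\langle A\mu,\bar e_j\rangle+\sum_j\mu^j\langle A\nu,\bar e_j\rangle+\tfrac12\sum_{j,k}(\mu^j\nu^k+\nu^j\mu^k)\langle e_j,\tilde e_k\rangle. \tag{6}$$

Let $d=\|A\hat\mu-u^*\|$. By (5) and (6), for $\mu,\nu\in\{\hat\mu,\mu^*\}$,

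$$|\mu^\top H\nu-\langle A\mu,A\nu\rangle|\le2\rho d+\delta,\qquad|\langle\hat r-r,\mu\rangle|\le\delta, \tag{7}$$

where

$$\delta=C\Big(\tau\sqrt{L/N}+s\sqrt{L|\theta(x)|}+s^2(\sqrt{nL}+L)+\rho\sqrt\epsilon\Big).$$

The stopping test gives $\langle\hat r+H\hat\mu,\hat\mu-\mu^*\rangle\le\epsilon/16$. Since $Q$ is quadratic, (7) yields

$$Q(\hat\mu)-Q(\mu^*)+\tfrac12d^2=\langle\nabla Q(\hat\mu),\hat\mu-\mu^*\rangle\le\frac{\epsilon}{16}+4\rho d+4\delta .$$

Also by (7), $|\hat Q(\hat\mu)-Q(\hat\mu)|\le\rho d+2\delta$. Adding the two bounds and using $5\rho d-d^2/2\le13\rho^2$, we obtain

$$\big(Q(\hat\mu)-Q(\mu^*)\big)+|\hat Q(\hat\mu)-Q(\hat\mu)|\le\frac\epsilon{16}+13\rho^2+6\delta .$$

The left-hand side dominates both quantities in the theorem. The multiple of $\rho\sqrt\epsilon$ in $6\delta$ is at most $\epsilon/16+C\rho^2$, which gives (4). □

**Corollary 1.** *Under the assumptions of Theorem 2, let*

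$$\delta_N=C\Big(\tau\sqrt{L/N}+\sigma^2(\sqrt{nL}+L+D)/N\Big)$$

*with $C$ sufficiently large. For every $N$, the interval $\big[\tfrac{32}{31}(\hat\theta-\epsilon/8-\delta_N),\,0\big]$ contains $\theta(x)$ with probability at least $1-\beta$. Moreover, Algorithm 1 is $(\epsilon,\beta)$-valid whenever $N\ge C\bar N$.*

**Proof:** The term of (4) that contains $\theta(x)$ is at most $|\theta(x)|/32+C\sigma^2L/N$. Thus

$$|\hat\theta-\theta(x)|\le|\theta(x)|/32+\epsilon/8+\delta_N,$$

which gives the interval. If $N\ge C\bar N$, then $\delta_N\le\epsilon/32$. In that case $\theta(x)\ge-\epsilon/2$ implies $\hat\theta\ge-43\epsilon/64$, and $\theta(x)<-\epsilon$ implies $\hat\theta<-13\epsilon/16$. □

The constraint violation $r^0$ should be reported along with $\theta(x)$. By the first line of (5), the same sample estimates it to within $\epsilon$ when $N\ge C\bar N$.

If a multiplier $\mu$ is supplied in advance, (3) and (6) bound $|\hat Q(\mu)-Q(\mu)|$ without Lemma 1, and $D$ does not appear. Thus $D$ is the cost of not knowing the multipliers. The next section shows that this cost cannot be avoided, even by a procedure that never estimates them.

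## 4 Lower Bounds

All instances in this section have candidate point $x=0$ and the form

$$F^0(x,\omega)=\tfrac12\|x\|^2+\langle\zeta_0,x\rangle,\qquad F^j(x,\omega)=\xi_j+\langle\zeta_j,x\rangle, \tag{8}$$

where $\omega=(\xi,\zeta)$ is Gaussian. In each comparison, the covariance and the deterministic components of $\omega$ are fixed. The sample mean is therefore sufficient, and we may assume that the procedure sees only that mean. Whenever $\theta(0)=0$ below, there is a multiplier with $\mu^0>0$, so $0$ is the global minimizer.

### 4.1 Noise in Values and Gradients

We use the second moment method [15]. Suppose that a decision has probability at most $\beta$ under $\mathcal P_0$ and at least $1-\beta$ under $\mathcal P_1$. The Cauchy-Schwarz inequality gives

$$\chi^2:=\operatorname{Var}_{\mathcal P_0}\Big(\frac{d\mathcal P_1}{d\mathcal P_0}\Big)\ge\frac{(1-2\beta)^2}{\beta}\ge\frac1{4\beta}. \tag{9}$$

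With $\bar p=\max\{p,1\}$, we also have

$$\log\Big(1+\frac{\bar p}{4\beta}\Big)\ge\frac12\log\frac{\bar p}{\beta}\ge \frac L3. \tag{10}$$

**Proposition 1.** *Under the assumptions of Theorem 1, $N^*\ge c\tau^2L/\epsilon^2$ and $N^*\ge c\sigma^2(\sqrt{nL}+L)/\epsilon$.*

**Proof:** Consider a valid procedure with sample size $N$.

*Values.* We may assume $p\ge1$ and $\tau>0$. Let the gradients be deterministic, with $\|a_0\|^2=16\epsilon$ and $a_j=-a_0$ for $j\ge1$. Let $\xi_1,\dots,\xi_p$ be independent with variance $\tau^2$. Under $\mathcal P_0$, all $f^j(0)$ equal $-8\epsilon$, so

$$-\theta(0)=8\epsilon\min_{0\le m\le1}\{m+(1-2m)^2\}=7\epsilon/2.$$

Under $\mathcal P_1$, we change $f^J(0)$ to $0$ for a uniformly random $J\in\{1,\dots,p\}$. Then $\theta(0)=0$. Here $\chi^2=(\exp(64N\epsilon^2/\tau^2)-1)/p$, and (9) and (10) give the first bound.

*Gradients.* For $1\le j\le p$, let $\xi_j=0$. For $j>p$, let $\xi_j=-4\epsilon$ and $\zeta_j=0$. With independent standard normal vectors $W_j$, let

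$$\zeta_0=a_0+\frac{\sigma}{\sqrt2}W_0,\qquad\zeta_j=a_j+\frac\sigma{\sqrt2}(W_0+W_j),\quad1\le j\le p.$$

Draw $u$ uniformly from $\{-1,1\}^n$ once, and put $a=2\sqrt{\epsilon/n}\,u$. If $a_0=\dots=a_p=a$, then

$$-\theta(0)=\min_{0\le m\le1}\{4\epsilon(1-m)+2\epsilon m^2\}=2\epsilon.$$

Let $s=\sigma/\sqrt{2N}$ and $b=2\sqrt{\epsilon/n}/s$, so that $nb^2=8N\epsilon/\sigma^2$.

If $p=0$, take $a_0=0$ under $\mathcal P_0$ and $a_0=a$ under $\mathcal P_1$. Then $1+\chi^2=(\cosh b^2)^n\le\exp(\min\{nb^2,nb^4\})$.

If $p\ge1$, take $a_0=\dots=a_p=a$ under $\mathcal P_0$. Under $\mathcal P_1$, replace $a_J$ by $-a$ for a uniformly random $J\in\{1,\dots,p\}$, which makes $\theta(0)=0$. In terms of the sample means, let $X=\bar\zeta_0/s$ and $Y_j=(\bar\zeta_j-\bar\zeta_0)/s$. The law of $X$ is the same under both measures. Given $X$, the coordinates of $u$ are independent with means $\tanh(bX^i)$. The likelihood ratio is $p^{-1}\sum_j\Lambda_j$, where $\Lambda_j$ is the average of $\exp(-2b\langle u,Y_j\rangle-2nb^2)$ over this conditional law of $u$.

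Under $\mathcal P_0$ and given $X$, the $\Lambda_j$ are independent with mean one. Integrating over $Y_j$ and then over $X$ gives

$$E\Lambda_j^2=\big(\cosh4b^2+\kappa\sinh4b^2\big)^n,$$

where

$$\kappa=E\tanh^2(bX^1)\le\min\{1,b^2(1+b^2)\}\le\min\{1,2b^2\}.$$

For $z\ge0$ and $0\le\kappa\le1$, we have $\cosh z+\kappa\sinh z\le\exp(\min\{z,z^2/2+\kappa z\})$.

In both cases, therefore, $1+\bar p\chi^2\le\exp(\min\{4nb^2,16nb^4\})$. By (9) and (10), $nb^2\ge\max\{L/12,\sqrt{nL/48}\}$, which is the second bound. □

### 4.2 Unknown Multipliers

The term $D$ is needed even with deterministic constraints. To prove this, we need a polytope with few vertices, a distribution inside it, and a distribution far outside it, such that Gaussian noise makes the two distributions indistinguishable.

**Proposition 2.** *For all integers $K\ge1$ and $B\ge80$, there exist an integer $k\in[K/2,K]$, vectors $b_1,\dots,b_{q'}\in\mathbb R^{n'}$, and finitely supported distributions $\pi_0,\pi_1$ on the sphere of radius $R=\sqrt{kB}$ about the origin such that*

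$$n'\le2kB-1,\qquad q'\le2^{B+1}k,\qquad\|b_j\|^2\le32kR^2,$$

*and the following hold.*

*(i) The support of $\pi_0$ is contained in the convex hull of the $b_j$.*

*(ii) For each $y$ in the support of $\pi_1$, there is an $h$ with $\|h\|^2\le2R^2$, $\langle h,y\rangle=R^2$, and $\langle h,b_j\rangle\le3R^2/4$ for all $j$.*

*(iii) For $s\ge s_0:=2^{26}$, the total variation distance between $\pi_0*\mathcal N(0,s^2I)$ and $\pi_1*\mathcal N(0,s^2I)$ is at most $1/4$.*

**Proof:** See the Appendix. □

**Proposition 3.** *Under the assumptions of Theorem 1, $N^*\ge c\sigma^2D/\epsilon$.*

**Proof:** Let

$$K=\big\lfloor\min\{2^{-81}n,\ 2^{-81}q,\ 2^{-14}G^2/\epsilon\}\big\rfloor .$$

If $K=0$, then $D\le\min\{n,q\}<2^{81}$ and Proposition 1 suffices. Otherwise, apply Proposition 2 with

$$B=\big\lfloor\min\{n/(2K),\ \log_2(q/K)-1\}\big\rfloor\ge80 .$$

Then $n'+1\le n$, $q'\le q$, and $kB\ge\frac18\min\{n,K\log_2(q/K)\}$.

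If one of the first two terms attains the minimum defining $K$, then $K\ge c\min\{n,q\}$. If the third does, then $K\ge cG^2/\epsilon$ and

$$q/K\ge\max\{2^{81},2^{14}q\epsilon/G^2\}\ge2+q\epsilon/G^2.$$

In either case $kB\ge cD$.

Choose $\lambda>0$ with $\lambda^2R^2=400\epsilon$. In (8), let $\xi_j=0$ and

$$\zeta_j=a_j=\lambda(b_j,R)\quad(j\ge1),\qquad\zeta_0\sim\mathcal N(a_0,\sigma^2I),\qquad a_0=-\lambda(y,R).$$

We append zero coordinates and repeat constraints to reach $n$ and $q$. Every gradient has squared norm at most $400\epsilon(32k+1)\le G^2$, so Assumption 1 holds.

If $y$ is in the support of $\pi_0$, then (i) gives $\mu\in\Sigma$ with $\mu^0=1/2$ and $A\mu=0$. Hence $\theta(0)=0$.

If $y$ is in the support of $\pi_1$, take $h$ from (ii) and let $\bar h=(-h,7R/8)$. Then $\|\bar h\|^2\le3R^2$ and $\langle\bar h,a_j\rangle\ge\lambda R^2/8$ for every $j=0,\dots,q$. Hence

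$$-\theta(0)=\min_{\mu\in\Sigma}\tfrac12\|A\mu\|^2\ge\frac{\lambda^2R^2}{384}>\epsilon .$$

The sample mean is equivalent to an observation of $y$ with noise $\mathcal N(0,s^2I)$, where

$$s^2=\frac{\sigma^2}{N\lambda^2}=\frac{\sigma^2kB}{400N\epsilon}.$$

The acceptance probabilities of a valid procedure under $y\sim\pi_0$ and $y\sim\pi_1$ differ by at least $1/2$. By (iii), $s<s_0$. Thus $N\ge c\sigma^2kB/\epsilon\ge c\sigma^2D/\epsilon$. □

This completes the proof of Theorem 1.

## 5 Optimality Gaps and Optimal Values

The same arguments apply to validation by objective values. Consider

$$\min_{x\in X}E\big[\tfrac12\|x\|^2+\langle\omega,x\rangle\big], \tag{11}$$

where $X\subset\mathbb R^n$ is given by $q$ known linear inequalities and $\omega-E\omega$ is $\sigma$-sub-Gaussian.

**Corollary 2.** *For the class (11), the worst-case sample size needed to decide, with error probability at most $1/4$, whether a given feasible point has optimality gap at most $\epsilon/2$ or greater than $\epsilon$ lies between $c\bar N_0$ and $C(1+\bar N_0)$, where*

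$$\bar N_0=\sigma^2(\sqrt n+\min\{n,q\})/\epsilon.$$

**Proof:** By quadratic programming duality, the gap is the minimum of $Q$ over $\Sigma'=\{\mu\ge0\mid\mu^0=1\}$, and this minimum is attained. On $\Sigma'$,

$$\hat Q(\mu)=\langle r,\mu\rangle+\tfrac18\|(\hat A+\tilde A)\mu\|^2-\tfrac18\|e_0-\tilde e_0\|^2 .$$

This convex quadratic is bounded below on the polyhedron $\Sigma'$, so it has a minimizer $\hat\mu$ there.

The proof of Theorem 2 applies with $\Sigma'$ in place of $\Sigma$, $p=0$, and $D=\min\{n,q\}$. Indeed, only the index $0$ contributes to (6), and its weight is one. Moreover, $A\mu-u^*$ lies in the span of $a_1,\dots,a_q$, so (3) gives the last line of (5). The upper bound follows as in Corollary 1.

For the lower bound, the gap equals $-\theta(0)$ in the instances of Proposition 1 with $p=0$. In those of Proposition 3, it is zero under $\pi_0$. Under $\pi_1$ it is at least $-\theta(0)$, because $r=0$ and every point of $\Sigma'$ is a point of $\Sigma$ scaled by a factor of at least one. □

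By strong convexity, the sample average solution of (11) has gap at most $\frac12\|\bar\omega-E\omega\|^2$, whose mean is at most $n\sigma^2/(2N)$. When $q\ge n$, checking a given solution can therefore require as large a sample, in order, as computing a new one. Rescaling the constraints does not change the gap, so a bound on their gradients does not help here. The logarithmic regime in Theorem 1 comes from the FJ normalization of the multipliers.

**Corollary 3.** *For every $n$, there is a polytope $X$ in the unit ball of $\mathbb R^n$, given by at most $3n$ inequalities, with the following property. For every $N$, every $\sigma>0$, and every estimator of $\min_{x\in X}\langle a,x\rangle$ based on $N$ independent draws from $\mathcal N(a,\sigma^2I)$, there is an $a$ for which the error is at least $c\sigma\sqrt{n/N}$ with probability at least $3/8$. The sample average optimal value has mean absolute error at most $\sigma\sqrt{n/N}$ for every $a$.*

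**Proof:** The last claim holds because the error is at most $\|\bar\omega-a\|$.

If $n<2^{82}$, let $X$ be the segment from $0$ to the first coordinate vector. Compare $a=0$ with $a=(-\sigma/(2\sqrt N),0,\dots,0)$. The sample laws are within total variation distance $1/4$, and the optimal values differ by $\sigma/(2\sqrt N)$. This proves the claim for bounded $n$.

Otherwise, apply Proposition 2 with $B=80$ and $K=\lfloor2^{-82}n\rfloor$. Step 4 of its proof shows that the vectors $h$ in (ii) lie in a fixed polytope $X_0$. This polytope is contained in the ball of radius $\sqrt2R$ and is given by at most $2n'+2k$ inequalities. Let

$$X=\frac1{2R}\{h\in X_0\mid\langle h,b_j\rangle\le3R^2/4\text{ for all }j\},$$

with the remaining $n-n'$ coordinates fixed at zero. This uses at most $2n+2k+q'\le3n$ inequalities.

Take $a=-\lambda y$ with $\lambda=\sigma/(s_0\sqrt N)$. The optimal value is at least $-3\lambda R/8$ under $\pi_0$ and at most $-\lambda R/2$ under $\pi_1$. By (iii), every estimator errs by at least $\lambda R/16$ with probability at least $3/8$ for some $y$. Finally, $R^2\ge cn$. □

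## 6 Conclusions

Under sub-Gaussian noise and for small tolerances, (2) gives the worst-case cost of validating a candidate point through the optimality function. With few constraints, its dependence on the dimension is $\sqrt n$, compared with $n$ for the sample average estimator. With $n$ constraints and no gradient bound, this advantage disappears entirely in the worst case.

We have not optimized the constants, and those in the lower bound are very small. The results concern fixed sample sizes and worst-case constraints. They do not identify the cost for each individual constraint system, or the cost when only second moments exist.

## Appendix

**Proof of Proposition 2.** The construction combines polynomial secret sharing [26], concatenation [11], and coset coding [22]. The polytope is built from local configurations, in the manner of linear programming formulations of dynamic programs and decoders [21, 10]. The reduction from noise to random erasures is of the kind used in [9]. The alphabets grow doubly exponentially along a tree, at a rate for which both the losses of distance and the sizes of the levels are summable.

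**Step 1: a block code.** We use the bound $2^{BH_2(z)}$ on the size of a Hamming ball of radius $zB$ in $\{0,1\}^B$, where $z\le1/2$ and $H_2$ is the binary entropy. We have $H_2(1/64)<1/8$ and $H_2(1/4)<0.812$.

Draw $\lceil B/8\rceil$ independent uniform vectors in $\{0,1\}^B$, and let $\mathcal C$ be their span modulo 2. A fixed nonzero vector is orthogonal to $\mathcal C$ with probability at most $2^{-B/8}$. We can therefore fix $\mathcal C$ so that no nonzero vector of weight at most $B/64$ is orthogonal to it. It follows that a uniform element of any coset of $\mathcal C$ is uniform on every set of at most $B/64$ coordinates.

Next choose 16 cosets at mutual Hamming distance greater than $B/4$. This can be done greedily, since the number of words within distance $B/4$ of at most 15 cosets is at most $15\cdot2^{B/8+1}2^{0.812B}<2^B$. We write words with entries $\pm1$. Words from different chosen cosets then have inner product less than $B/2$.

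**Step 2: the distributions.** For $l\ge0$, let $M_l=16^{2^l}$ and let $\mathbb F_l$ be the field with $M_l$ elements. Index the chosen cosets by $\mathbb F_0$. For $l\ge1$, identify $\mathbb F_l$ with $\mathbb F_{l-1}^2$ by any bijection.

Consider trees whose leaves have level $0$ and in which each node of level $l\ge1$ has $M_{l-1}^3$ children of level $l-1$. Assign to each child $w$ of such a node a point $z_w\in\mathbb F_{l-1}$, using every point exactly $M_{l-1}^2$ times. A node of level $l$ has

$$k_l=\prod_{i<l}M_i^3=(M_l/16)^3\ge8^l$$

leaves in its subtree. Choose $\ell$ with $k_\ell\le K<k_{\ell+1}$, and take $\lfloor K/k_\ell\rfloor$ trees with roots of level $\ell$. There are fewer than $M_\ell^3$ trees. The total number $k$ of leaves lies in $[K/2,K]$, and there are $k/k_l$ nodes of level $l$.

Each node has a set of *configurations*, and each configuration has a *label*.

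- At a leaf, a configuration is a word in one of the 16 cosets. Its label is the index of that coset.
- At a node of level $l\ge1$, a configuration is a polynomial $\gamma(z)=\gamma_0+\gamma_1z+\gamma_2z^2+\gamma_3z^3$ over $\mathbb F_{l-1}$. Its label is $(\gamma_2,\gamma_3)\in\mathbb F_l$. It passes the label $\gamma(z_w)$ to each child $w$.

For $i\in\{0,1\}$, give every root the label $i\in\mathbb F_\ell$. Moving downward, let each node $v$ independently draw a uniform configuration $\gamma_v$ among those with the label it has received. The words at the leaves form a vector in $\{-1,1\}^{kB}$, whose coordinates we call *main*.

We add one *auxiliary* coordinate, with unit vector $\mathbf 1_{v,\alpha}$, for each node $v$ of level $l$ and each $\alpha\in\mathbb F_l$. Let $y$ consist of the leaf words in the main coordinates and zeros in the auxiliary ones. Let $\pi_i$ be its law. Then $\|y\|=R$. The number of auxiliary coordinates is at most

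$$k\sum_{l\ge0}\frac{M_l}{k_l}=k\sum_{l\ge0}\frac{4096}{M_l^2}<17k,$$

so $n'\le2kB-1$.

**Step 3: the polytope and (i).** Let $B_l=k_lB$ and $t_l=\sqrt{2^lB_l}$. At roots we admit only configurations with label $0$. At other nodes we admit all configurations. For an admitted configuration $\gamma$ with label $\alpha$ at a node $v$ of level $l$, define

$$g_{v,\gamma}=-t_l\mathbf 1_{v,\alpha}+\begin{cases}\text{the word }\gamma\text{ placed in the main coordinates of }v,&l=0,\\[2pt] t_{l-1}\displaystyle\sum_{w\text{ child of }v}\mathbf 1_{w,\gamma(z_w)},&l\ge1,\end{cases}$$

where the first term is omitted if $v$ is a root. The number of these vectors is at most

$$k2^B+k\sum_{l\ge1}\frac{M_l^2}{k_l}=k2^B+k\sum_{l\ge1}\frac{4096}{M_l}\le k(2^B+17)\le2^{B+1}k.$$

Let $m_v=B/2$ at leaves and $m_v=2^{-l-2}B_l$ at nodes of level $l\ge1$. Then

$$m:=\sum_vm_v=kB\Big(\frac12+\sum_{l=1}^\ell2^{-l-2}\Big)\le\frac34R^2. \tag{12}$$

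The vectors $b_j$ are the vectors $b_{v,\gamma}=(m/m_v)g_{v,\gamma}$. At every level, $\|g_{v,\gamma}\|^2\le2^{l+1}B_l$ and $m_v\ge2^{-l-2}B_l$. Hence

$$\|b_{v,\gamma}\|^2\le32k^2B\,8^l/k_l\le32kR^2.$$

Suppose that $y$ is generated with root labels $0$. In the sum $\sum_vg_{v,\gamma_v}$, the first term at each nonroot node cancels the term contributed by its parent. Thus

$$y=\sum_vg_{v,\gamma_v}=\sum_v\frac{m_v}{m}\,b_{v,\gamma_v},$$

which proves (i).

**Step 4: proof of (ii).** Suppose that $y$ is generated with root labels $1$, using configurations $\gamma_v$ with labels $\alpha_v$. Write $l(v)$ for the level of $v$, and set

$$h=y+\sum_{v}\frac{B_{l(v)}}{2t_{l(v)}}\mathbf 1_{v,\alpha_v}.$$

Then $\langle h,y\rangle=R^2$.

Let $X_0$ be the polytope of vectors whose main coordinates lie in $[-1,1]$ and whose auxiliary coordinates at each node $v$ are nonnegative with sum at most $B_{l(v)}/(2t_{l(v)})$. It contains $h$. Since there are at most $2k$ nodes, it is given by at most $2n'+2k$ inequalities. Every vector in it has squared norm at most

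$$kB+\sum_{l=0}^{\ell}\frac k{k_l}\frac{B_l^2}{4t_l^2}=kB\Big(1+\frac14\sum_{l=0}^\ell2^{-l}\Big)\le2R^2 .$$

By (12), it remains to show that $\langle h,g_{v,\gamma}\rangle\le m_v$ for each admitted pair $(v,\gamma)$. Let $\iota=1$ if the label of $\gamma$ is $\alpha_v$, and $\iota=0$ otherwise. At a root, $\iota=0$, because admitted configurations have label $0$ while $\alpha_v=1$.

At a leaf,

$$\langle h,g_{v,\gamma}\rangle=\langle\gamma_v,\gamma\rangle-\iota B/2\le B/2.$$

Here we use $\langle\gamma_v,\gamma\rangle\le B$ if $\iota=1$, and Step 1 if $\iota=0$.

At a node of level $l\ge1$,

$$\langle h,g_{v,\gamma}\rangle=\frac{B_{l-1}}2\,\#\{w\text{ child of }v\mid\gamma(z_w)=\gamma_v(z_w)\}-\iota\frac{B_l}2 .$$

This is nonpositive if $\iota=1$. If $\iota=0$, then $\gamma$ and $\gamma_v$ are distinct polynomials of degree at most three, so they agree at no more than three points. The expression is then at most $3B_l/(2M_{l-1})$. This is at most $2^{-l-2}B_l$ because $M_{l-1}\ge3\cdot2^{l+1}$. Thus (ii) holds.

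**Step 5: proof of (iii).** The auxiliary coordinates of the noisy observation are pure noise and can be ignored. Let $\eta\le1/s$ be the total variation distance between $\mathcal N(1,s^2)$ and $\mathcal N(-1,s^2)$. There are distributions $\nu,\nu_+,\nu_-$ with

$$\mathcal N(\pm1,s^2)=(1-\eta)\nu+\eta\nu_\pm .$$

Let $S$ contain each main coordinate independently with probability $\eta$, independently of $y$. The noisy observation can be simulated from $(S,y_S)$ by a rule that does not depend on the root labels. It suffices to compare the two laws of $(S,y_S)$.

Call a leaf *exposed* if $S$ contains more than $B/64$ of its coordinates. Call any other node exposed if at least three of its children are exposed. Exposure depends only on $S$.

Fix $S$. We claim that if $v$ is not exposed, then the law of the coordinates of $y_S$ in its subtree, given the label of $v$, does not depend on that label. For leaves this follows from Step 1.

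Consider an unexposed node of higher level. The subtrees of its children are independent given the children's labels. By induction, each unexposed child contributes a law that does not depend on its label. At most two children are exposed. Since $\gamma_0$ and $\gamma_1$ are independent and uniform, the values of $\gamma$ at one point, or at two distinct points, are jointly uniform for every $(\gamma_2,\gamma_3)$. The joint law of the labels of the exposed children therefore does not depend on the label of $v$. This also covers two children with the same evaluation point, and the claim follows.

The trees are generated independently, so the total variation distance is at most the probability that some root is exposed. Let $\eta_l$ be the probability that a node of level $l$ is exposed. With $i=\lfloor B/64\rfloor+1\ge2$ and $\eta\le2^{-26}$,

$$\eta_0\le\binom Bi\eta^i\le(64e\eta)^i\le2^{-36}=M_0^{-9}.$$

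Different children are exposed independently. By induction,

$$\eta_l\le\big(M_{l-1}^3\eta_{l-1}\big)^3\le M_{l-1}^{-18}=M_l^{-9}.$$

There are fewer than $M_\ell^3$ roots. The probability that one of them is exposed is thus at most $M_\ell^{-6}<1/4$. □
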